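# A Short Convergence Proof for Multiblock Inertial ADMM on Nonconvex Consensus Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Dang stated that bounded sequences generated by their multiblock inertial ADMM have finite length and converge to a critical point when a regularized augmented Lagrangian has the Kurdyka–Łojasiewicz (KL) property. We give a short proof, which eliminates the multipliers and applies the KL inequality to the objective alone. We assume $l$-Lipschitz gradients, bounded proximal weights, and one parameter inequality that follows from theirs whenever their potential is well defined. For penalties $\rho\ge 2l$, which include every case in which their descent argument applies, the regularizer need only be proper and lower semicontinuous. One further lemma covers smaller penalties when the regularizer and the constraint set are convex. Two examples show that the bound on the proximal weights, and convexity for small penalties, cannot be omitted.

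## 1. Introduction

We consider the regularized consensus problem
$$\min_{x\in X}\ \sum_{i=1}^N f_i(x)+g(x),\tag{1}$$
where the $f_i$ are smooth and possibly nonconvex, $g$ is lower semicontinuous, and $X\subset\mathbb R^n$ is closed. Let $\iota_X$ be the indicator function of $X$, and put
$$h=g+\iota_X,\qquad F=h+\sum_{i=1}^N f_i .$$
Giving each $f_i$ its own copy of the variable leads to
$$\min\ \sum_{i=1}^N f_i(x_i)+h(x_0)\quad\text{s.t.}\quad x_i=x_0,\quad i=1,\dots,N.\tag{2}$$
For $w=(\{x_i\},x_0,y)$ and a penalty $\rho>0$, the augmented Lagrangian is
$$L_\rho(w)=h(x_0)+\sum_{i=1}^N\Big(f_i(x_i)+\langle y_i,x_i-x_0\rangle+\frac\rho2\|x_i-x_0\|^2\Big).\tag{3}$$

The alternating direction method of multipliers (ADMM) goes back to [2, 3]. Hong et al. [4] and Li and Pong [5] analyzed nonconvex versions, and Themelis and Patrinos [6] simplified the analysis by viewing $L_\rho$ as a quadratic model of the objective. Chao et al. [7] treated a two-block inertial method. Liu and Dang [1] proposed an inertial method for (2), and their Theorem 1 asserts finite length and convergence of its bounded sequences under a KL hypothesis. Their proof, the only one we know, follows the scheme of [8, 9]. It passes through five lemmas, uses a KL inequality that is uniform over the cluster set, and ends with a recursion between successive step lengths.

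Our aim is a simpler proof of that theorem. We make three changes.

1. The multipliers are eliminated, so that one identity accounts for both the local step and the dual step.
2. The KL inequality is applied to $F$ on $\mathbb R^n$. No subgradient of a potential has to be estimated along the iterates.
3. We sum the square root of the energy decrease, and only over the visits to one neighborhood. This removes the uniformization, the recursion, and the separate case of finite termination.

The ingredients have precedents. The quadratic model is that of [6], and adding a squared step to the energy follows Ochs et al. [10]. Our two-case use of the KL inequality is the mechanism behind the KL rules for sums in [11, 12] and [13, Proposition 2.1]. Monotone surrogates for function values appear in [13, 14]. For other ADMM schemes, Lin et al. [15] assume a power-type KL inequality for the objective alone. Summing only over times spent near a cluster point is an idea from evolution equations [16]. The averaging inequality of Section 4 is of Zames–Falb type; see [17]. Apart from standard calculus, everything we use is proved below.

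Section 2 fixes the definitions. Section 3 proves the theorem for $\rho\ge2l$ and compares our hypotheses with those of [1]. Section 4 treats smaller penalties for convex $h$ and gives the two examples. Section 5 concludes.

## 2. Preliminaries

We write $d(x,S)=\inf_{y\in S}\|x-y\|$, and $\partial$ denotes the limiting subdifferential. We use the following facts [18, Chapters 8 and 10]:

- $0\in\partial f(x)$ at a minimizer $x$ of $f$.
- $\partial(f+q)=\partial f+\nabla q$ when $q$ is continuously differentiable.
- The graph of $\partial f$ is closed along sequences on which the values of $f$ converge to the value at the limit.

If $\nabla f$ is $l$-Lipschitz, then
$$|f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le\frac l2\|u-x\|^2 .\tag{4}$$

**Definition 1.** A point $w^*$ is a *critical point* of the Lagrangian of (2) if
$$x_i^*=x_0^*,\qquad y_i^*=-\nabla f_i(x_i^*)\quad(1\le i\le N),\qquad \sum_{i=1}^N y_i^*\in\partial h(x_0^*).\tag{5}$$

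**Definition 2.** A proper lower semicontinuous function $f$ has the *KL property* at $x^*\in\operatorname{dom}f$ if there are $\eta>0$, an open neighborhood $U$ of $x^*$, and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ as follows. The function $\varphi$ vanishes at $0$, has a positive continuous derivative on $(0,\eta)$, and
$$\varphi'(f(x)-f(x^*))\,d(0,\partial f(x))\ge1\tag{6}$$
whenever $x\in U$ and $f(x^*)<f(x)<f(x^*)+\eta$.

The KL hypothesis of [1] concerns the potential
$$\widehat L_\rho(w,\widehat x)=L_\rho(w)+\gamma_2\sum_{i=0}^N\|x_i-\widehat x_i\|^2\tag{7}$$
at the cluster points of $\widehat w^k=(w^k,\{x_i^{k-1}\}_{i=0}^N)$. In our theorems $\gamma_2$ may be any constant. The optimality conditions in [1] contain no normal cone to $X$, so the function $g$ there has to be read as $h$.

## 3. Algorithm and Convergence Analysis

**Algorithm 1** (inertial ADMM [1]). Choose $w^0$ and $x_0^{-1},\dots,x_N^{-1}$. For $k\ge0$, set $z_i^k=x_i^k+\theta_k(x_i^k-x_i^{k-1})$ for $0\le i\le N$, and compute
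$$\begin{aligned}
x_0^{k+1}&\in\operatorname*{argmin}_{x_0}\Big\{L_\rho(\{x_i^k\},x_0,y^k)+\frac{\tau_k}2\|x_0-z_0^k\|^2\Big\},&&\text{(8a)}\\
x_i^{k+1}&\in\operatorname*{argmin}_{x_i}\Big\{f_i(x_i)+\langle y_i^k,x_i-x_0^{k+1}\rangle+\frac\rho2\|x_i-x_0^{k+1}\|^2+\frac{\tau_k}2\|x_i-z_i^k\|^2\Big\},&&\text{(8b)}\\
y_i^{k+1}&=y_i^k+\rho(x_i^{k+1}-x_0^{k+1})+\tau_k(x_i^{k+1}-z_i^k),\qquad 1\le i\le N.&&\text{(8c)}
\end{aligned}$$

**Assumption 1.**

(i) The function $h$ is proper and lower semicontinuous, and each $f_i:\mathbb R^n\to\mathbb R$ has an $l$-Lipschitz gradient, where $l>0$.

(ii) There are constants $\tau,\bar\tau,\beta$ such that $0<\tau\le\tau_k\le\bar\tau$ and $0\le\beta_k:=\tau_k\theta_k\le\beta$ for all $k$, and
$$\rho(\tau-2\beta)>2l(l+2\beta).\tag{9}$$

**Remark 1** (the hypotheses of [1]). There $\rho$ is taken large enough, and
$$0\le\theta_k<\frac{\rho-l^2}{2\rho+2},\qquad \tau_k>\frac{2l^2}{\rho-2\rho\theta_k-l^2-2\theta_k}.\tag{10}$$
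Their weight in (7) is $\gamma_2=\tau_k\theta_k(1/2+1/\rho)$. Thus their potential is a single function only if $\tau_k\theta_k$ is a constant $\beta$. With $\tau=\inf_k\tau_k$, condition (10) then gives
$$\rho(\tau-2\beta)\ge2l^2+\tau l^2+2\beta .$$
Hence $\tau>2\beta$, so $\tau l^2+2\beta>2\beta(l^2+1)\ge4l\beta$, and (9) follows.

An upper bound on $\tau_k$ is not stated in [1]. It is used in their Lemma 4, and their theorem is false without it (Example 1).

Their descent argument needs $\gamma_1>\gamma_2$, where the coefficient $\gamma_1$ from their (21) is at most $\frac{\tau_k}2\big(1-\frac{1+l^2}\rho\big)$. This forces $\rho>1+l^2\ge2l$. Theorem 1 below therefore covers the whole range of that argument. Condition (10) by itself also admits some $\rho<2l$. Theorem 2 covers those values for convex $g$ and $X$, which is how the problem is posed in [1].

From now on Assumption 1 is in force and $k\ge1$. We write
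$$u^k=x_0^k,\qquad d_i^k=x_i^k-x_i^{k-1},\qquad d^k=(d_0^k,\dots,d_N^k),\qquad D_k^2=\|d^{k+1}\|^2+\|d^k\|^2,$$
and $\Delta_i=\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)$. Unmarked sums run over $1\le i\le N$. The constant $C>0$, which may change between statements, and the constants in $O(\cdot)$ do not depend on $k$ or on the point $u$.

The optimality condition of (8b), together with (8c), gives $y_i^k=-\nabla f_i(x_i^k)$. Hence (8c) reads
$$\rho(u^{k+1}-x_i^{k+1})=\Delta_i+\tau_kd_i^{k+1}-\beta_kd_i^k,\tag{11}$$
and (8a) says that
$$u^{k+1}\ \text{ minimizes }\ h(u)+\sum m_i(x_i^k,u)+\frac{\tau_k}2\|u-z_0^k\|^2,\tag{12}$$
where, by (4),
$$m_i(x,u):=f_i(x)+\langle\nabla f_i(x),u-x\rangle+\frac\rho2\|u-x\|^2=f_i(u)+O(\|u-x\|^2).\tag{13}$$

**Lemma 1.** *The quantities $\|u^{k+1}-x_i^{k+1}\|$, $\|w^{k+1}-w^k\|$ and $d(0,\partial F(u^{k+1}))$ are $O(D_k)$. Moreover,*
$$F(u^{k+1})\le F(u)+C\big(D_k^2+\|u-u^{k+1}\|^2\big)\qquad\text{for all }u.\tag{14}$$

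*Proof.* The first two bounds follow from (11), $y_i^k=-\nabla f_i(x_i^k)$, and Lipschitz continuity. Consequently $x_i^k$ and $z_0^k$ lie within $O(D_k)$ of $u^{k+1}$. Write the function in (12) as $F+q_k$, with
$$q_k(u)=\sum\big(m_i(x_i^k,u)-f_i(u)\big)+\frac{\tau_k}2\|u-z_0^k\|^2 .$$
Then $\nabla q_k(u^{k+1})=O(D_k)$ and $q_k(u)=O(D_k^2+\|u-u^{k+1}\|^2)$. Since $u^{k+1}$ minimizes $F+q_k$, we obtain both $-\nabla q_k(u^{k+1})\in\partial F(u^{k+1})$ and (14). ∎

**Lemma 2.** *Let $\rho\ge2l$ and let $\{w^k\}$ be bounded. There is a convergent nonincreasing sequence $\{E_k\}$ such that $b_k=\sqrt{E_k-E_{k+1}}$ satisfies*
$$D_k=O(b_k),\qquad E_k=F(u^{k+1})+O(b_k^2).\tag{15}$$

*Proof.* Let $P_k=h(u^k)+\sum m_i(x_i^k,u^k)$. Comparing $u^{k+1}$ with $u^k$ in (12) gives
$$h(u^{k+1})+\sum m_i(x_i^k,u^{k+1})\le P_k-\frac{\tau_k}2\|d_0^{k+1}\|^2+\beta_k\langle d_0^{k+1},d_0^k\rangle .$$
Fix $i\ge1$, and put $a=d_i^{k+1}$ and $e=u^{k+1}-x_i^{k+1}$. Expanding and using (11), we get
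$$\begin{aligned}
m_i(x_i^{k+1},u^{k+1})-m_i(x_i^k,u^{k+1})
={}&\big[f_i(x_i^{k+1})-f_i(x_i^k)-\langle\nabla f_i(x_i^{k+1}),a\rangle\big]\\
&+\langle\Delta_i,e\rangle-\Big(\frac\rho2+\tau_k\Big)\|a\|^2+\beta_k\langle a,d_i^k\rangle .
\end{aligned}$$
The bracket is at most $\frac l2\|a\|^2$. Also $\|\Delta_i\|\le l\|a\|$ and $\rho\|e\|\le(l+\tau_k)\|a\|+\beta\|d_i^k\|$. So, for every $\rho>0$,
$$P_{k+1}-P_k\le-\frac\tau2\|d_0^{k+1}\|^2+\beta\|d_0^{k+1}\|\|d_0^k\|+\sum\big(-A_k\|d_i^{k+1}\|^2+B\|d_i^{k+1}\|\|d_i^k\|\big),\tag{16}$$
where
$$A_k=\frac{\rho-l}2+\tau_k-\frac{l(l+\tau_k)}\rho,\qquad B=\beta\Big(1+\frac l\rho\Big).$$

Now $\rho\ge2l$ gives $A_k\ge\tau/2$, and (9) gives $\beta\le B<\tau/2$. Therefore $E_k=P_k+\frac\tau4\|d^k\|^2$ satisfies
$$E_k-E_{k+1}\ge\Big(\frac\tau4-\frac B2\Big)D_k^2 .$$
By (13) and Lemma 1, $E_{k+1}=F(u^{k+1})+O(D_k^2)$. This proves (15). It also shows that $\{E_k\}$ is bounded below, because $F$ is bounded below on bounded sets. ∎

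**Theorem 1.** *Let Assumption 1 hold with $\rho\ge2l$, and let $\{w^k\}$ be a bounded sequence generated by Algorithm 1. Suppose that $\widehat L_\rho$ has the KL property at each cluster point of $\{\widehat w^k\}$, or merely that $F$ has it at each cluster point of $\{x_0^k\}$. Then*
$$\sum_{k=0}^\infty\|w^{k+1}-w^k\|<\infty,$$
*and $\{w^k\}$ converges to a critical point.*

*Proof.* Let $E_*=\lim E_k$. Since $b_k\to0$, (15) gives $D_k\to0$ and $F(u^k)\to E_*$. Let $u^*$ be a cluster point of $\{u^k\}$. Lower semicontinuity gives $F(u^*)\le E_*$, and (14) with $u=u^*$ gives the reverse inequality. Thus $F(u^*)=E_*$, and Lemma 1 yields $0\in\partial F(u^*)$.

Under either hypothesis, $F$ has the KL property at $u^*$. To see this, let $J(u)$ be the point whose components $x_i$ and $\widehat x_i$ all equal $u$, with $y_i=-\nabla f_i(u)$. The map $J$ is continuous, and $J(u^*)$ is a cluster point of $\{\widehat w^k\}$ by Lemma 1. Moreover, $\widehat L_\rho(J(u))=F(u)$, and $\partial\widehat L_\rho(J(u))$ is $\partial F(u)$ in the $x_0$ component and zero in the others. So (6) for $\widehat L_\rho$ at $J(u^*)$ restricts to (6) for $F$ at $u^*$.

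Take $U,\eta,\varphi$ from Definition 2 for $F$ at $u^*$. Choose $C$ such that $E_k\le F(u^{k+1})+Cb_k^2$ and $d(0,\partial F(u^{k+1}))\le Cb_k$. Put
$$\varepsilon_k=E_k-E_*,\qquad \psi(t)=2\sqrt{2Ct}+2C\varphi(t/2).$$
Consider a large $k$ with $u^{k+1}\in U$ and $b_k>0$, so that $\varepsilon_k>0$.

- If $Cb_k^2\ge\varepsilon_k/2$, then $b_k\sqrt{2C/\varepsilon_k}\ge1$.
- Otherwise $F(u^{k+1})-E_*>\varepsilon_k/2$. Since $\varphi'$ is nonincreasing, (6) gives $Cb_k\varphi'(\varepsilon_k/2)\ge1$.

In both cases $b_k\psi'(\varepsilon_k)\ge1$. Multiplying by $b_k$ and using concavity, we obtain
$$b_k\le\psi'(\varepsilon_k)(\varepsilon_k-\varepsilon_{k+1})\le\psi(\varepsilon_k)-\psi(\varepsilon_{k+1}).$$
The last expression is nonnegative for all large $k$ and telescopes. Hence the sum of $b_k$ over all $k$ with $u^{k+1}\in U$ is finite.

Finitely many such sets $U$ cover the compact set of cluster points, and their union contains $u^k$ for all large $k$. Thus $\sum_k b_k<\infty$. By Lemma 1 and (15), $\{w^k\}$ has finite length and converges. Its limit satisfies $x_i^*=u^*$, $y_i^*=-\nabla f_i(u^*)$ and $0\in\partial F(u^*)=\partial h(u^*)-\sum y_i^*$, which is (5). ∎

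## 4. Small Penalty Parameters and Numerical Examples

We turn to the range $\rho<2l$, which the descent argument of [1] does not reach. The proof of Theorem 1 used $\rho\ge2l$ only through Lemma 2, so it suffices to replace that lemma. We do so by adding a second energy, evaluated at a running average of the $u^k$.

**Lemma 3.** *Let $h$ be convex, let $\rho<2l$, and let $\{w^k\}$ be bounded. Then the conclusion of Lemma 2 holds.*

*Proof.* Put $M=l(l+\beta)/\rho$. From (9) and $\rho<2l$ we obtain
$$\tau>4\beta+\frac{2l^2}\rho>l,\qquad \beta^2<\frac\tau4\cdot\frac{\rho\tau}{4l},\qquad M<\frac\tau2-\beta .\tag{17}$$
Define the bounded sequence
$$v^1=u^1,\qquad v^{k+1}=(1-\lambda_k)v^k+\lambda_ku^{k+1},\qquad\lambda_k=\frac\rho{\rho+\tau_k}.$$
Put $r^k=u^k-v^k$, $e_i^k=v^k-x_i^k$, $s=v^{k+1}-v^k$ and $R_k^2=D_k^2+\|s\|^2$. Then $\rho r^{k+1}=\tau_ks$. Hence the points $u^j,v^j,x_i^j$ with $j\in\{k,k+1\}$ all lie within $O(R_k)$ of one another.

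Write $S_k\preceq S_k'$ if $S_k\le S_k'+Q_k-Q_{k+1}$, where $Q_k$ is a linear combination of the $\|d_i^k\|^2$, the $\|e_i^k\|^2$ and $\|r^k\|^2$ with coefficients independent of $k$. This relation is transitive, and it is preserved by sums and by multiplication by nonnegative constants. We use the rules
$$\|d_i^k\|^2\preceq\|d_i^{k+1}\|^2,\qquad \|d_i^k\|\|d_i^{k+1}\|\preceq\|d_i^{k+1}\|^2,\qquad -\langle e_i^{k+1},e_i^{k+1}-e_i^k\rangle\preceq-\tfrac12\|e_i^{k+1}-e_i^k\|^2,$$
and the last rule also for $r^k$.

*The second energy.* Let $V_k=h(v^k)+\sum\big(f_i(x_i^k)+\langle\nabla f_i(x_i^k),e_i^k\rangle\big)$. By (12),
$$\xi=-\sum\big(\nabla f_i(x_i^k)+\rho(u^{k+1}-x_i^k)\big)-\tau_kd_0^{k+1}+\beta_kd_0^k\in\partial h(u^{k+1}).$$
Convexity gives $h(v^{k+1})-h(v^k)\le\lambda_k\big(h(u^{k+1})-h(v^k)\big)\le\langle\xi,s\rangle$. Together with (4), this yields
$$V_{k+1}-V_k\le\sum T_i-\langle\tau_kd_0^{k+1}-\beta_kd_0^k,s\rangle,\tag{18}$$
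where, with $a=d_i^{k+1}$ and $e=e_i^{k+1}$,
$$T_i=\frac l2\|a\|^2+\langle\Delta_i,e+a\rangle-\rho\langle u^{k+1}-x_i^k,s\rangle .$$

Put $\delta=e_i^{k+1}-e_i^k=s-a$ and $p=\Delta_i-\beta_kd_i^k$. Equation (11) gives
$$p=\rho e+\tau_k\delta,\qquad \rho(u^{k+1}-x_i^k)=p+(\rho+\tau_k)a .$$
Substituting these and completing the squares in $\delta$, we find
$$\begin{aligned}
T_i&=\frac l2\|a\|^2+\langle\Delta_i,e\rangle+\beta_k\langle d_i^k,a\rangle-\rho\langle e,\delta\rangle-\tau_k\|\delta\|^2-(\rho+\tau_k)\langle a,a+\delta\rangle\\
&\preceq\langle\Delta_i,e\rangle-\Big(\frac{\rho-l}2+\frac{3\tau_k}4-\beta\Big)\|a\|^2 .
\end{aligned}$$
Squaring $p=\rho e+\tau_k\delta$ gives
$$\frac{\rho^2}{\tau_k}\|e\|^2\le\frac{\|p\|^2}\tau-2\rho\langle e,\delta\rangle\preceq\frac{(l+\beta)^2}\tau\|a\|^2 .$$
Consequently,
$$\langle\Delta_i,e\rangle\le\frac{\tau_k}4\|a\|^2+\frac{l^2}{\tau_k}\|e\|^2\preceq\Big(\frac{\tau_k}4+\frac{M^2}\tau\Big)\|a\|^2 .$$
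By (17), we have $M^2/\tau\le M/2\le\tau_k/4-\beta/2$ and
$$\frac{\rho-l}2+\frac{\tau_k-4\beta}8\ge\frac{\rho-l}2+\frac{l^2}{4\rho}\ge\frac l5 .$$
Hence $T_i\preceq-(\tau_k/8+l/5)\|a\|^2$.

For the last term of (18), note that
$$-\tau_k\langle d_0^{k+1},s\rangle=-\rho\langle r^{k+1}-r^k,r^{k+1}\rangle-\tau_k\|s\|^2\preceq-\tau\|s\|^2,$$
while $\beta_k\langle d_0^k,s\rangle\le\frac\tau2\|s\|^2+\frac{\beta^2}{2\tau}\|d_0^k\|^2$. Therefore
$$V_{k+1}-V_k\preceq-\frac\tau2\|s\|^2+\frac{\beta^2}{2\tau}\|d_0^{k+1}\|^2-\Big(\frac{\tau_k}8+\frac l5\Big)\sum\|d_i^{k+1}\|^2 .\tag{19}$$

*Combining the energies.* By (17),
$$B-A_k=\beta+M+\frac{l-\rho}2-\tau_k+\frac{l\tau_k}\rho\le\frac{l\tau_k}\rho .$$
So (16) gives
$$P_{k+1}-P_k\preceq-\frac\tau4\|d_0^{k+1}\|^2+\frac{l\tau_k}\rho\sum\|d_i^{k+1}\|^2 .\tag{20}$$
Add $\kappa=\rho/(8l)$ times (20) to (19). The terms containing $\tau_k$ cancel, and $\kappa\tau/4>\beta^2/(2\tau)$ by (17). Thus the resulting right side is $\preceq-cR_k^2$ for some $c>0$. In other words, for a suitable $Q_k$, the sequence
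$$E_k=\frac{V_k+\kappa P_k+Q_k}{1+\kappa}$$
is nonincreasing and $R_k=O(b_k)$. By (4),
$$(1+\kappa)E_j=F(v^j)+\kappa F(u^j)+O(R_k^2),\qquad j=k,\,k+1.\tag{21}$$
In particular, $\{E_k\}$ is bounded below.

It remains to compare $E_k$ with $F(u^{k+1})$. By (14), both $\alpha=F(v^k)-F(u^{k+1})$ and $\alpha'=F(u^k)-F(u^{k+1})$ are at least $-CR_k^2$. Convexity of $F+\frac{Nl}2\|\cdot\|^2$ gives $F(v^{k+1})\le F(v^k)-\lambda_k\alpha+CR_k^2$. Subtracting the two cases of (21) now yields
$$\lambda_k\alpha+\kappa\alpha'\le Cb_k^2 .$$
Since $\inf_k\lambda_k>0$, both $\alpha$ and $\alpha'$ are $O(b_k^2)$. Then (21) with $j=k$ gives (15). ∎

**Theorem 2.** *If $h$ is convex, Theorem 1 holds without the condition $\rho\ge2l$.*

*Proof.* For $\rho<2l$, use Lemma 3 in place of Lemma 2. ∎

Both examples below have $n=N=1$, $X=\mathbb R$ and $\theta_k=0$, and both satisfy (10). In each of them $F$ and $\widehat L_\rho$ are polynomials of degree at most two, so they have the KL property.

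**Example 1** (unbounded proximal weights). Take $f_1=0$, $g(x)=x$, $l=1$, $\rho=4$, $\tau_k=2^k$ and $w^0=0$. Then $y_1^k=0$ and
$$u^{k+1}=\frac{\rho x_1^k+\tau_ku^k-1}{\rho+\tau_k},\qquad x_1^{k+1}=\frac{\rho u^{k+1}+\tau_kx_1^k}{\rho+\tau_k}.$$
The quantity $\max\{|u^k|,|x_1^k|\}$ grows by at most $2^{-k}$ at step $k$. The sequence is therefore bounded, but there is no critical point.

**Example 2** (small penalty and nonconvex regularizer). Take $f_1(x)=x^2/100$, $g(x)=-7x^2/800$, $l=0.02$, $\rho=0.01$ and $\tau_k=0.09$. Assumption 1 holds, and the subproblems are strongly convex. If $y_1^0=-f_1'(x_1^0)$, then
$$33u^{k+1}=36u^k-4x_1^k,\qquad 12x_1^{k+1}=11x_1^k+u^{k+1}.$$
This linear map has determinant $1$ and trace $791/396\in(0,2)$, so it is conjugate to a nontrivial rotation. Every nonzero orbit is bounded and fails to converge.

## 5. Conclusion

Under Assumption 1 and the KL hypothesis, every bounded sequence generated by the multiblock inertial ADMM has finite length and converges to a critical point, provided that $\rho\ge2l$ or $h$ is convex. In the range of the descent argument of [1], the proof consists of the elementary bounds of Lemma 1, one descent estimate, and one telescoping sum. The KL property is needed only for the objective, where it is implied by the hypothesis of [1].

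## References

[1] Y. Liu and Y. Dang, "Convergence analysis of multiblock inertial ADMM for nonconvex consensus problem," *Journal of Mathematics*, vol. 2023, Article ID 4316267, 2023.

[2] R. Glowinski and A. Marroco, "Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires," *RAIRO Analyse Numérique*, vol. 9, pp. 41–76, 1975.

[3] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Computers & Mathematics with Applications*, vol. 2, pp. 17–40, 1976.

[4] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM Journal on Optimization*, vol. 26, pp. 337–364, 2016.

[5] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM Journal on Optimization*, vol. 25, pp. 2434–2460, 2015.

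[6] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results," *SIAM Journal on Optimization*, vol. 30, pp. 149–181, 2020.

[7] M. Chao, Y. Zhang, and J. Jian, "An inertial proximal alternating direction method of multipliers for nonconvex optimization," *International Journal of Computer Mathematics*, vol. 98, 2021.

[8] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Mathematical Programming*, vol. 137, pp. 91–129, 2013.

[9] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Mathematical Programming*, vol. 146, pp. 459–494, 2014.

[10] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: inertial proximal algorithm for nonconvex optimization," *SIAM Journal on Imaging Sciences*, vol. 7, pp. 1388–1419, 2014.

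[11] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Foundations of Computational Mathematics*, vol. 18, pp. 1199–1232, 2018.

[12] X. Wang and Z. Wang, "Calculus rules of the generalized concave Kurdyka–Łojasiewicz property," arXiv:2110.03795, 2021.

[13] J. Xu, G. Li, and T. K. Pong, "Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods," arXiv:2610.26263, 2026.

[14] S. Bonettini, P. Ochs, M. Prato, and S. Rebegoldi, "An abstract convergence framework with application to inertial inexact forward–backward methods," arXiv:2302.07545, 2023.

[15] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[16] E. Feireisl and F. Simondon, "Convergence for semilinear degenerate parabolic equations in several space dimensions," *Journal of Dynamics and Differential Equations*, vol. 12, pp. 647–673, 2000.

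[17] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
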